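# When Dependence Forces Exhaustive Search in Best-of-K Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best-of-K bandits, a learner selects $k$ of $n$ dependent binary arms and is rewarded if any of them is active. Simchowitz, Jamieson and Recht (2016) showed that finding the best subset can require trying all $\binom nk$ subsets when the gap $\Delta$ is exponentially small in $k$. They asked whether low-order statistics avoid this cost when the gap is moderate. We answer the question in all three of their feedback models. (1) With bandit feedback the answer is no. The sample complexity is $\Theta(\binom nk\Delta^{-2}\log\frac1\delta)$ for every $\Delta\le c/(k\log k)$, and no instance has a gap above $1/k$. (2) With marked feedback the answer is yes: $n^{\tilde O(k^{2/3})}$ queries suffice when $\Delta\ge1/\mathrm{poly}(k)$. (3) With semi-bandit feedback, $n^{\tilde O(\sqrt k)}$ queries suffice for such gaps.

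## 1. Introduction

Combinatorial bandits model decisions in which several items are chosen together. In the Best-of-K problem, a choice succeeds when at least one item does, as when a user clicks on a list or a patient responds to a combination of drugs. The value of a subset is therefore governed by the dependence among outcomes within a single round.

Most existing guarantees avoid this dependence. Some assume independent arms, and others compete with only a $1-1/e$ fraction of the optimum. For exact optimization under general dependence, the known approach treats each subset as a separate arm. Simchowitz et al. (2016) proved that this is optimal under bandit feedback when $\Delta\le(2k)^{-k}$.

However, all their hard dependent instances have $\Delta\le2^{-k}$, and they showed that the $(k-1)$-wise independence behind their construction forces exponentially small gaps. They left open whether low-order statistics can be used "to avoid combinatorially large sample complexity in favorable scenarios with moderate gaps".

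We settle this question. In model-based reinforcement learning, Zhu et al. (2023) observed that a model with the correct marginals errs only on the interaction part of a value function. They then tuned an additive reward against that interaction to change which action looks best. Our upper bounds are in the spirit of the first observation. Our lower bound resembles the second: we tune an interaction against an additive term until the two cancel on every suboptimal subset.

The paper makes three contributions:

- **Bandit feedback.** Exhaustive search is optimal up to universal constants for all gaps up to order $1/(k\log k)$. This is within a logarithm of the largest possible gap.
- **Marked feedback.** Seeing one random active arm reduces the cost to $n^{\tilde O(k^{2/3})}$ for inverse-polynomial gaps. With semi-bandit feedback, approximate inclusion–exclusion gives $n^{\tilde O(\sqrt k)}$.
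- **Approximate optimization.** With bandit feedback and $n\ge k^3$, an $\varepsilon$-optimal subset costs $n^{\Omega(k)}$ queries if $\varepsilon=O(1/k)$, and $n^{o(k)}$ queries if $\varepsilon=\omega((\log k)/k)$.

## 2. Related Work

### 2.1 Best-of-K and Combinatorial Bandits

Radlinski et al. (2008), Streeter and Golovin (2008) and Pasteris et al. (2024) obtain sublinear $(1-1/e)$-regret under arbitrary dependence. Hu and Ghuge (2026) treat independent arms, and Guan (2026) competes with the best single arm. Tajdini et al. (2024) prove lower bounds for the larger class of monotone submodular functions.

After Simchowitz et al. (2016), the closest work is Chen et al. (2021). For nonlinear rewards, they also construct laws under which all suboptimal $k$-sets look identical. Their construction is existential, and they leave its dependence on $k$ open. Our construction differs in being explicit, with a nearly maximal gap for the Best-of-K reward.

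### 2.2 Ignoring High-Order Dependence

The probability of a union of $k$ events is approximately determined by marginals of order about $\sqrt k$ (Linial and Nisan, 1990; Kahn et al., 1996). Chierichetti et al. (2024) prove a related result for choice models and small slates. Our semi-bandit theorem is a direct application of this principle. Our extrapolation lemma follows the complex-analytic method of Borwein et al. (1999), which Moitra and Saks (2013) also used in population recovery.

The new difficulty is that bandit and marked feedback on sets of size exactly $k$ do not directly reveal any low-order marginal.

## 3. Preliminaries

### 3.1 Best-of-K Bandits

Let $n>k\ge2$, let $\mathcal S$ be the family of $k$-subsets of $[n]$, and let $N=\binom nk$. The set of active arms $X\subseteq[n]$ has an unknown law $\nu$, and $X_u$ is the indicator of $u\in X$. The value of a set is
$$f_\nu(S)=\nu(X\cap S\ne\emptyset).$$
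The *gap* of $\nu$ is the difference in value between the best and second-best members of $\mathcal S$. A member is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the best. Throughout, $0<\varepsilon,\delta\le1/5$, $H_k=\sum_{j\le k}1/j$, and implied constants are universal.

### 3.2 Feedback

We use the protocol of Simchowitz et al. (2016, Figure 1). In each round the learner queries some $Q\in\mathcal S$, and a fresh $X\sim\nu$ is drawn.

- *Bandit feedback* reveals whether $X\cap Q$ is empty.
- *Marked feedback* reveals a uniformly random element of $X\cap Q$, or that there is none. Arm $u\in Q$ is revealed with probability $\pi_\nu(u,Q)=\mathbb E_\nu[X_u/|X\cap Q|]$, where $0/0=0$.
- *Semi-bandit feedback* reveals $X\cap Q$.

Theorem 4.3 also covers the variant that permits queries with fewer than $k$ arms.

## 4. Theory

Section 4.1 formalizes the question. Section 4.2 bounds the error of a model that matches only low-order information. Sections 4.3 and 4.4 then give the conditions under which exhaustive search is avoidable and unavoidable. Complete proofs are in the appendix.

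### 4.1 Problem Formulation

The *sample complexity at gap $\Delta$* is the least worst-case expected number of queries needed to return the best set with probability $1-\delta$, over all laws with gap at least $\Delta$. A moderate gap can be no better than inverse-polynomial:

**Lemma 4.1.** *Every law has gap at most $1/k$.*

A *fitted model* is any law $\nu'$ that agrees with $\nu$, within a stated tolerance, on the probabilities measured so far. Following Zhu et al. (2023), it is *optimality-consistent* if its best set is also best under $\nu$. This holds whenever $|f_{\nu'}-f_\nu|\le\Delta/3$ on $\mathcal S$. It therefore suffices to estimate all values to accuracy $\varepsilon=\Delta/3$.

### 4.2 The properties of a fitted model

In the next lemma, $\phi(I)$ is the error of a fitted model on a query indexed by $I$. Only queries with small $I$ have been measured.

**Lemma 4.2.** *Let $K$ be a set with $|K|\le k$, and let $1\le d\le k$. Let $\phi:2^K\to[-1,1]$ satisfy $|\phi(I)|\le e^{-d}$ whenever $|I|\le d$, and put*
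$$p(x)=\sum_{I\subseteq K}\phi(I)\,x^{|I|}(1-x)^{|K|-|I|}.$$
*Suppose that $R\in\{\frac12,1\}$ and $|p|\le2$ on the complex disc $|x-R|\le R$. Then for $0<\beta\le1$ and $|x-R|\le(1-\beta)R$,*
$$|p(x)|\le2\exp\!\Big(-\frac{\beta d^2}{101k}\Big).$$

### 4.3 The conditions for avoiding exhaustive search

**Case 1: Semi-bandit feedback.** Here the low-order marginals can be measured directly.

**Theorem 4.3.** *With semi-bandit feedback, all values on $\mathcal S$ can be estimated within $\varepsilon$, with probability $1-\delta$, from*
$$n^{O(\sqrt{k\log(1/\varepsilon)})}\,\varepsilon^{-2}\log(1/\delta)$$
*queries. The same holds with bandit feedback if queries may contain fewer than $k$ arms.*

**Case 2: Marked feedback.** Every query must now be filled to size $k$, and the filler arms can obscure the arms of interest. We look for a filler set $V$ that is rarely much more active than the target set $S$. Fix the parameters
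$$J=\Big\lceil2\ln\frac{22k^2}{\varepsilon}\Big\rceil,\quad \eta=\min\Big\{\Big(\frac Jk\Big)^{1/3},\frac1{64J}\Big\},\quad \ell=\lceil32\eta k\rceil,\quad d=\Big\lceil\sqrt{\frac{303kJ}{\eta}}\Big\rceil. \tag{1}$$

**Definition 4.4.** For $S,V\in\mathcal S$, we call $V$ a *reference* for $S$ if
$$\nu\big(4\eta|X\cap V|>|X\cap S|+J-1\big)\le e^{-J/2}.$$

Measurements near a reference determine the value of the target.

**Lemma 4.5.** *Let $d\le k$ and let $V$ be a reference for $S$. Suppose that a law $\nu'$ satisfies $|\pi_{\nu'}(u,Q)-\pi_\nu(u,Q)|\le e^{-d}$ for all $Q\in\mathcal S$ with $|Q\setminus V|\le d+1$ and all $u\in Q$. Then $|f_{\nu'}(S)-f_\nu(S)|\le\varepsilon/2$.*

**Proof sketch.** We interpolate from $V$ to $S$. Lemma 4.2 controls the error until only an $\eta$ fraction of $V$ remains, and a Taylor expansion covers the last step. Under every law, the remainder is controlled by the $J$-th Taylor coefficient. This coefficient is small under $\nu$ and nearly the same under $\nu'$.

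Few references are needed to serve every target.

**Lemma 4.6.** *For every $\nu$, the family $\mathcal S$ can be partitioned into at most $n^\ell$ classes so that each member of a class is a reference for every member of that class.*

The learner does not need to know this partition (Algorithm 2).

**Theorem 4.7.** *Let $L=\ln(k/\varepsilon)$. With marked feedback, all values on $\mathcal S$ can be estimated within $\varepsilon$, with probability $1-\delta$, from*
$$n^{O(k^{2/3}L^{1/3}+k^{1/2}L)}\log(1/\delta)$$
*queries.*

**Case 3: Bandit feedback with coarse accuracy.** Without marks, we can still stop the interpolation just short of $S$ and output the set reached there.

**Theorem 4.8.** *With bandit feedback, an $\varepsilon$-optimal set can be found with probability at least $2/3$ from $n^{O(\sqrt{(k/\varepsilon)\log(1/\varepsilon)})}$ queries.*

### 4.4 The conditions that force exhaustive search

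Fix $S\in\mathcal S$ and activate exactly one of its arms, chosen uniformly. Independently, draw a latent variable $\theta\in[0,1]$. Given $\theta$, each arm outside $S$ is inactive with probability $\theta$, independently of the others. A query $Q\in\mathcal S$ with $m=|Q\setminus S|$ then satisfies
$$1-f(Q)=\frac mk\,\mathbb E[\theta^m]. \tag{2}$$
The first factor is additive in the arms of $S$, and the second records the dependence among the other arms. They cancel when $\mathbb E[\theta^m]$ is proportional to $1/m$. For example, if $k=2$ and $\theta$ has density $2(1-\theta)$, then $f(S)=1$ and every other pair has value $5/6$.

**Lemma 4.9.** *Let $1\le a\le k$ be an integer and let $H=\sum_{j=a}^k1/j$. For every $S\in\mathcal S$ there is a law $\nu_{S,a}$ under which each $Q\in\mathcal S$, with $m=|Q\setminus S|$, has value*
$$f(Q)=1-\frac1{2kH}\Big(1-\prod_{j=a}^k\frac{j-m}{j+m}\Big).$$
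*In particular, $f(S)=1$, and $f(Q)=1-\frac1{2kH}$ whenever $m\ge a$. The gap is at least $\frac a{k(k+1)}$.*

For $a=1$, all sets other than $S$ have the same value and the gap equals $1/(2kH_k)$. This gives the main result.

**Theorem 4.10.** *For all $n>k\ge2$ and $0<\Delta\le1/(12kH_k)$, the sample complexity at gap $\Delta$ under bandit feedback is*
$$\Theta\Big(\binom nk\Delta^{-2}\log\frac1\delta\Big).$$

By Theorem 4.3, low-order marginals would identify the best set when the gap is inverse-polynomial. The obstacle is that bandit queries of size $k$ cannot measure them.

Larger values of $a$ reach gaps within a constant factor of Lemma 4.1.

**Theorem 4.11.** *Consider algorithms that make at most $T$ bandit queries and succeed with probability at least $1/2$. The following hold even if each query returns $f_\nu(Q)$ exactly.*

1. *Finding the best set for all laws with gap at least $1/(2k+2)$ requires $T+1\ge\frac12(n/4k)^{k/2}$.*
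2. *Finding an $\varepsilon$-optimal set for all laws requires $T+1\ge\frac12(n/k^2)^s$, where $s=\lfloor\min\{k/2,1/(5\varepsilon)\}\rfloor$.*

For this reward, the construction also makes the dependence on $k$ in the regret bound of Chen et al. (2021) explicit.

**Corollary 4.12.** *Under bandit feedback, the minimax expected regret against the best set over $T$ rounds is $\Omega(\min\{\sqrt{NT},\,T/(kH_k)\})$.*

## 5. Algorithm

All upper bounds use the same fitting step. It maintains a set $\mathcal N$ of laws, which initially contains every law. Let $M$ bound the total number of probabilities that will be measured.

> **Algorithm 1: Model fitting**
>
> **Input:** a list of probabilities, each observable from one query.
>
> 1. Estimate each probability from $\lceil2e^{2d}\ln(2M/\delta)\rceil$ fresh queries.
> 2. Remove from $\mathcal N$ every law that differs from an estimate by more than $e^{-d}/2$.

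By Hoeffding's inequality and a union bound, $\nu$ is never removed, with probability at least $1-\delta$. On this event, every law in $\mathcal N$ agrees with $\nu$ within $e^{-d}$ on all measured probabilities. The total cost is $O(Me^{2d}\log(M/\delta))$ queries.

Theorems 4.3 and 4.8 call Algorithm 1 once. Theorem 4.7 calls it adaptively.

> **Algorithm 2: Learning from marked feedback**
>
> **Input:** the parameters in (1).
>
> 1. Repeat at most $n^\ell$ times:
>    - Find $V\in\mathcal S$ on whose value two laws in $\mathcal N$ differ by more than $\varepsilon$. If there is none, go to step 2.
>    - Run Algorithm 1 on all $\pi_\nu(u,Q)$ with $|Q\setminus V|\le d+1$ and $u\in Q$.
> 2. Return $f_{\nu'}$ for any $\nu'\in\mathcal N$, or fail if $\mathcal N$ is empty.

These algorithms are designed to save queries, and their running time is exponential.

## 6. Conclusion

Whether a moderate gap removes the need for exhaustive search depends on the feedback. It does not under bandit feedback, and it does once the learner sees a random active arm. The bandit bound is tight up to universal constants for $\Delta\le1/(12kH_k)$. We have not shown that the exponents in Theorems 4.3, 4.7 and 4.8 are optimal. Determining them is a natural next step.

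## Appendix A. Theory

### A.1 Fitted models and semi-bandit feedback

**Proof of Lemma 4.1.** Let $S$ be a best set. The $k$ events $\{X\cap S=\{u\}\}$, for $u\in S$, are disjoint, so one has probability at most $1/k$. Replacing that $u$ by any arm outside $S$ loses at most $1/k$. ∎

**Proof of Lemma 4.2.** The assumptions give $|\phi(I)|\le e^{|I|-d}$ for every $I$. Let $\rho=d/(8k)$. For $|x|\le\rho$,
$$|p(x)|\le e^{-d}(1+\rho+e\rho)^k\le e^{-d+4k\rho}=e^{-d/2}.$$
The circle $|x-R|=R$ passes through $0$. Its arc of length $2\rho$ centered at $0$ lies in $\{|x|\le\rho\}$ and occupies at least a $\rho/\pi$ fraction of the circle.

The subharmonic function $\ln|p/2|$ is at most $0$ on the circle and at most $-d/2$ on this arc. At a point with $|x-R|\le(1-\beta)R$, the Poisson kernel relative to normalized arc length is at least $\beta/2$. Therefore
$$\ln|p(x)/2|\le-\frac\beta2\cdot\frac\rho\pi\cdot\frac d2=-\frac{\beta d^2}{32\pi k}\le-\frac{\beta d^2}{101k}.\qquad∎$$

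In each upper bound below, if the chosen $d$ exceeds $k$, we instead estimate every member of $\mathcal S$ directly. This costs $O(N\varepsilon^{-2}\log(N/\delta))$, which is within the stated bound because $N\le n^d$ and, in Theorems 4.7 and 4.8, $\log(1/\varepsilon)=O(d)$. We may therefore assume $d\le k$.

**Proof of Theorem 4.3.** Let $d=\lceil\sqrt{101k\ln(2/\varepsilon)}\rceil$. Run Algorithm 1 on $f_\nu(I)$ for all $I\subseteq[n]$ with $|I|\le d$, and choose a surviving law $\nu'$. This costs $n^{O(d)}\log(1/\delta)$ queries.

For $S\in\mathcal S$, take $K=S$ and $\phi(I)=f_{\nu'}(I)-f_\nu(I)$. Then
$$p(x)=\mathbb E_\nu(1-x)^{|X\cap S|}-\mathbb E_{\nu'}(1-x)^{|X\cap S|},$$
so $|p|\le2$ on $|x-1|\le1$. Lemma 4.2 with $R=\beta=1$ gives $|\phi(S)|=|p(1)|\le\varepsilon$. ∎

### A.2 Marked feedback

The following lemma controls a Taylor remainder by a single coefficient. In part (c), $h_J$ appears without an absolute value, which allows us to average the bound over any law.

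**Lemma A.1.** *Let $J\ge1$ and $y,z,w\ge0$ be integers with $z\le k$, and let $0<\eta\le1/(64J)$. Write*
$$h(\zeta)=\int_0^1(1-t+t\eta-t\eta\zeta)^y(1-t\eta+t\eta\zeta)^z(1-t)^w\,dt=\sum_ih_i\zeta^i.$$
*Let $h_{\ge J}=\sum_{i\ge J}h_i$ and $\tau=e^{-J/2}$. Then:*

*(a) $\sum_i|h_i|\le1$.*

*(b) If $4\eta z\le y+w+J$, then $|h_J|\le\tau$ and $|h_{\ge J}|\le2\tau$.*

*(c) In all cases, $|h_{\ge J}|\le2k\,h_J+3k\tau$.*

**Proof.** (a) In each linear factor, the absolute values of the coefficients sum to at most $1$.

(b) On $|\zeta|=e$, the three bases in the integrand have modulus at most $e^{-t/2}$, $e^{2t\eta}$ and $e^{-t/2}$ respectively. The integrand thus has modulus at most $e^{t(4\eta z-y-w)/2}\le e^{J/2}$. Cauchy's estimate gives $|h_i|\le e^{J/2-i}$, and both claims follow.

(c) If $4\eta z\le y+w+J$, the claim follows from (b) and $k\ge2$. Otherwise $z>16J(y+J)$, so
$$\kappa:=\frac J{z-J}\le\frac1{15(y+J)}.$$
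We prove that $|h_{\ge J}|\le2kh_J$ in this case.

*Step 1: expansion.* Let $b_i(t)$ and $B_i(t)$ be the probabilities that a $\mathrm{Binomial}(z,t\eta)$ variable equals $i$ and is at least $i$, respectively. Let $c_l(t)=\binom yl(t\eta)^l(1-t+t\eta)^{y-l}$. Then
$$h_J=\sum_l(-1)^l\!\int_0^1c_l(t)(1-t)^wb_{J-l}(t)\,dt,\qquad h_{\ge J}=\sum_l(-1)^l\!\int_0^1c_l(t)(1-t)^wB_{J-l}(t)\,dt. \tag{3}$$

*Step 2: two properties of the binomial terms.* Let $G$ stand for either $b$ or $B$. For $1\le i\le J$ and $t>0$,
$$\frac{b_{i-1}}{b_i}=\frac{i(1-t\eta)}{(z-i+1)t\eta}\le\frac\kappa{t\eta}.$$
Since $B_{i-1}=B_i+b_{i-1}$, this gives
$$G_{J-l}(t)\le\Big(1+\frac\kappa{t\eta}\Big)^lG_J(t)\qquad\text{for all }l\ge0. \tag{4}$$

Also, $t^{-J}G_J(t)$ is nonincreasing. This is immediate for $b_J$. For $B_J$, the identity $B_i'(t)=i\,b_i(t)/t$ gives
$$t^{-J}B_J(t)=\int_0^1J\lambda^{J-1}(\lambda t)^{-J}b_J(\lambda t)\,d\lambda,$$
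which is an average of nonincreasing functions.

*Step 3: the term $l=0$ dominates.* Put
$$W(t)=c_0(t)(1-t)^w,\qquad\sigma=\frac{1-2\eta}{(1-\eta)(1+\kappa)}<1.$$
By the binomial theorem,
$$\sum_lc_l(t)\Big(1+\frac\kappa{t\eta}\Big)^l=\big(1+\kappa-(1-2\eta)t\big)^y=(1+\kappa)^yc_0(\sigma t).$$
We combine this with (4), with $(1-t)^w\le(1-\sigma t)^w$, and with $G_J(t)\le\sigma^{-J}G_J(\sigma t)$. Changing variables yields
$$\sum_l\int_0^1c_l(t)(1-t)^wG_{J-l}(t)\,dt\le(1+\kappa)^y\sigma^{-J-1}\int_0^1WG_J\le\frac32\int_0^1WG_J. \tag{5}$$
The last step holds because the logarithm of the prefactor is at most
$$\kappa(y+J+1)+2\eta(J+1)\le\tfrac2{15}+\tfrac1{16}<\ln\tfrac32.$$
Let $D=\int_0^1Wb_J$, which is the term $l=0$ of $h_J$ in (3). By (5), the absolute values of the other terms sum to at most $D/2$. Hence $h_J\ge D/2$.

*Step 4: the tail.* We have $B_{J+1}'=\eta(z-J)b_J/(1-t\eta)\le kb_J/32$. Since $W$ is nonincreasing,
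$$\int_0^1WB_{J+1}=\int_0^1B_{J+1}'(s)\int_s^1W(t)\,dt\,ds\le\int_0^1B_{J+1}'W\le\frac{kD}{32}.$$
Using $B_J=b_J+B_{J+1}$ in (3) and (5), we conclude that
$$|h_{\ge J}|\le\tfrac32\big(1+\tfrac k{32}\big)D\le3\big(1+\tfrac k{32}\big)h_J\le2kh_J.\qquad∎$$

To interpolate between $S,V\in\mathcal S$, list them as $(u_1,\dots,u_k)$ and $(v_1,\dots,v_k)$, with common arms in the same positions. For $I\subseteq[k]$, define the *hybrid*
$$Q_I=\{u_i:i\in I\}\cup\{v_i:i\notin I\}.$$
It belongs to $\mathcal S$ and satisfies $|Q_I\setminus V|\le|I|$.

**Proof of Lemma 4.5.** Fix $j\in[k]$, let $K=[k]\setminus\{j\}$, and define
$$A_\nu(x)=\sum_{I\subseteq K}x^{|I|}(1-x)^{k-1-|I|}\,\pi_\nu(u_j,Q_{I\cup\{j\}}).$$
Thus $A_\nu(1)=\pi_\nu(u_j,S)$.

Given $X$, let $y$, $z$ and $w$ count the indices $i\in K$ for which $(X_{u_i},X_{v_i})$ equals $(1,0)$, $(0,1)$ and $(1,1)$ respectively. The identity $1/(1+r)=\int_0^1(1-t)^r\,dt$ gives
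$$A_\nu(x)=\mathbb E_\nu\Big[X_{u_j}\int_0^1(1-tx)^y\big(1-t(1-x)\big)^z(1-t)^w\,dt\Big]. \tag{6}$$
On the disc $|x-\frac12|\le\frac12$, both $|x|$ and $|1-x|$ are at most $1$. The first two bases in (6) are convex combinations of $1$ with $1-x$ and with $x$. Hence $|A_\nu|\le1$ on this disc, and likewise $|A_{\nu'}|\le1$.

Substitute $x=1-\eta+\eta\zeta$, and let $\alpha_i$ and $\alpha_i'$ be the coefficients of $\zeta^i$ in $A_\nu$ and $A_{\nu'}$. For $|\zeta|\le\frac12$, Lemma 4.2 applies with $R=\frac12$ and $\beta=\eta$. By (1), it gives $|A_\nu-A_{\nu'}|\le2e^{-3J}$. Cauchy's estimate then yields
$$\sum_{i\le J}|\alpha_i-\alpha_i'|\le2^{J+2}e^{-3J}\le\tau. \tag{7}$$

After the substitution, the integral in (6) is the polynomial $h$ of Lemma A.1. When $X_{u_j}=1$, we have $y+w=|X\cap S|-1$ and $z\le|X\cap V|$. Since $V$ is a reference, the event that $X_{u_j}=1$ and the condition in (b) fails has $\nu$-probability at most $\tau$. Parts (a) and (b) therefore give
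$$|\alpha_J|\le2\tau,\qquad\Big|\sum_{i\ge J}\alpha_i\Big|\le3\tau.$$
By (7), $\alpha_J'\le3\tau$. Multiplying part (c) by $X_{u_j}$ and averaging under $\nu'$ gives
$$\Big|\sum_{i\ge J}\alpha_i'\Big|\le2k\alpha_J'+3k\tau\le9k\tau.$$
Evaluating at $\zeta=1$, we obtain
$$|\pi_\nu(u_j,S)-\pi_{\nu'}(u_j,S)|\le(4+9k)\tau\le11k\tau.$$
Finally, $f(S)=\sum_j\pi(u_j,S)$ under either law, and $11k^2\tau\le\varepsilon/2$. ∎

**Proof of Lemma 4.6.** We use subsampling, as in Maurey's empirical method. Fix $S$, draw $r=(r_1,\dots,r_\ell)$ uniformly from $S^\ell$, and let $Z=\sum_iX_{r_i}$. For fixed $X$, the variable $Z$ is binomial with mean $\mu=q|X\cap S|$, where $q=\ell/k\ge32\eta$.

We have $\mathbb Ee^Z\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$. By Markov's inequality,
$$\tfrac12q|X\cap S|-J<Z<2q|X\cap S|+J \tag{8}$$
fails with probability at most $2e^{-J}$. Averaging over $X$ shows that, for some fixed tuple $r(S)$, inequality (8) fails with $\nu$-probability at most $2e^{-J}$.

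Group the sets by their tuples, which gives at most $n^\ell$ classes. If $r(S)=r(V)$, then (8) holds for both sets, with the same $Z$, outside an event of probability $4e^{-J}\le e^{-J/2}$. In that case $|X\cap V|<4|X\cap S|+4J/q$, and so
$$4\eta|X\cap V|\le16\eta|X\cap S|+J/2\le|X\cap S|+J-1.\qquad∎$$

**Proof of Theorem 4.7.** Run Algorithm 2 and work on the event that $\nu$ is never removed. After a round with center $V$, Lemmas 4.5 and 4.6 show that every surviving law is within $\varepsilon/2$ of $f_\nu$ on the whole class of $V$. No member of that class is chosen again. After at most $n^\ell$ rounds, the surviving laws therefore agree within $\varepsilon$ on all of $\mathcal S$. Since $\nu$ survives, the output is correct.

Each round involves at most $n^{2d+2}$ sets, so we may take $M=kn^{\ell+2d+2}$. The cost is $n^{O(\ell+d)}\log(1/\delta)$. By (1), $J=O(L)$ and $\ell+d=O(k^{2/3}J^{1/3}+k^{1/2}J)$. ∎

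### A.3 Bandit feedback

**Proof of Theorem 4.8.** In this proof, let $\eta=\varepsilon/8$ and $d=\lceil\sqrt{101k\ln(32/\varepsilon)/(2\eta)}\rceil$. Fix any $V\in\mathcal S$. Run Algorithm 1, with $\delta=1/10$, on $f_\nu(Q)$ for all $Q\in\mathcal S$ with $|Q\setminus V|\le d$. Choose a surviving law $\nu'$.

For $S\in\mathcal S$, let $F_\nu(S)=\mathbb E_If_\nu(Q_I)$, where $I$ contains each index independently with probability $1-\eta$. Any given active arm of $S$ is retained with probability at least $1-\eta$, so $F_\nu(S)\ge f_\nu(S)-\eta$.

For $\phi(I)=f_{\nu'}(Q_I)-f_\nu(Q_I)$, the polynomial of Lemma 4.2 is
$$p(x)=(\mathbb E_\nu-\mathbb E_{\nu'})\prod_{i=1}^k\big(x(1-X_{u_i})+(1-x)(1-X_{v_i})\big).$$
Each factor is $0$, $1$, $x$ or $1-x$, so $|p|\le2$ on $|x-\frac12|\le\frac12$. Taking $x=1-\eta$ and $\beta=2\eta$ gives $|F_\nu(S)-F_{\nu'}(S)|\le\varepsilon/16$ for every $S$.

A maximizer $\hat S$ of $F_{\nu'}$ thus satisfies $F_\nu(\hat S)\ge\max_{\mathcal S}f_\nu-\varepsilon/4$. By Markov's inequality, a random hybrid of $\hat S$ and $V$ is $\varepsilon/2$-optimal with probability at least $1/2$.

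Draw four such hybrids, estimate their values within $\varepsilon/4$ with total failure probability $1/10$, and return the best. The overall failure probability is at most $\frac1{10}+\frac1{16}+\frac1{10}<\frac13$, and the cost is $n^{O(d)}$. ∎

**Proof of Lemma 4.9.** Let $P_i^{(\gamma,0)}$ denote the Jacobi polynomials. The inequality of Askey and Gasper (1976) states that $\sum_{i=0}^rP_i^{(\gamma,0)}(x)\ge0$ for all $\gamma\ge0$, all integers $r\ge0$ and all $x\in[-1,1]$. Hence
$$g(\theta)=\frac{\theta^{a-1}}H\sum_{i=0}^{k-a}P_i^{(2a-1,0)}(1-2\theta)$$
is nonnegative on $[0,1]$. For $a=1$ this is elementary: $g(\theta)=(1-P_k(1-2\theta))/(2H_k\theta)$, and the Legendre polynomial satisfies $|P_k|\le1$ on $[-1,1]$.

Rodrigues' formula reads
$$P_i^{(2a-1,0)}(1-2\theta)=\frac{\theta^{1-2a}}{i!}\,\frac{d^i}{d\theta^i}\big[\theta^{2a-1+i}(1-\theta)^i\big].$$
Let $m\ge0$, let $(\cdot)_i$ denote the rising factorial, and put $\Pi_i=\prod_{j=a}^{a+i-1}\frac{j-m}{j+m}$. We integrate by parts $i$ times. The boundary terms vanish because $a+m>0$, which leaves
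$$\int_0^1\theta^{m+a-1}P_i^{(2a-1,0)}(1-2\theta)\,d\theta=\frac{(a-m)_i}{i!}\int_0^1\theta^{m+a-1}(1-\theta)^i\,d\theta=\frac{\Pi_i}{a+i+m}.$$
For $m=0$, these terms sum to $H$, so $g$ is a probability density. For $m\ge1$, the $i$-th term equals $(\Pi_i-\Pi_{i+1})/(2m)$. If $\theta$ has density $g$, the sum telescopes to
$$m\,\mathbb E[\theta^m]=\frac1{2H}\Big(1-\prod_{j=a}^k\frac{j-m}{j+m}\Big).$$
Substituting into (2) proves the formula for $f$.

The product decreases from $1$ to $0$ as $m$ goes from $0$ to $a$, and it vanishes at the integers $a\le m\le k$. The second-best value is therefore attained at $m=1$, and the gap is
$$\frac1{2kH}\Big(1-\frac{a(a-1)}{k(k+1)}\Big)=\frac{(k-a+1)(k+a)}{2Hk^2(k+1)}.$$
By convexity, $H\le\frac12(k-a+1)(\frac1a+\frac1k)$. The gap is thus at least $a/(k(k+1))$. ∎

**Proof of Theorem 4.10.** For the upper bound, median elimination finds an $\varepsilon$-optimal arm among $N$ arms with rewards in $[0,1]$, with probability $1-\delta$, from $O(N\varepsilon^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006). Apply it to $\mathcal S$ with $\varepsilon=\Delta/2$.

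For the lower bound, let $\Delta_0=1/(2kH_k)$. Take any $\psi:\mathcal S\to[0,\infty)$ with $\Psi:=\sum_S\psi(S)\le\Delta_0/2$. Define a law $\nu_\psi$ as the following mixture:

- for each $S$, use $\nu_{S,1}$ with probability $\psi(S)/\Delta_0$;
- use $X=\emptyset$ with probability $\frac12-\Psi$;
- use $X=[n]$ with the remaining probability $\frac12+\Psi-\Psi/\Delta_0\ge0$.

By Lemma 4.9, a query $Q$ contains no active arm with probability $\sum_{S\ne Q}\psi(S)+\frac12-\Psi$. Therefore
$$f_{\nu_\psi}(Q)=\tfrac12+\psi(Q)\qquad\text{for every }Q\in\mathcal S. \tag{9}$$

Fix $S$. For each $S'\ne S$, compare $\psi=\Delta\mathbf 1_{\{S\}}$ with $\psi'=\psi+2\Delta\mathbf 1_{\{S'\}}$. Both are admissible because $3\Delta\le\Delta_0/2$. Both laws have gap $\Delta$, and their best sets differ. Their feedback distributions differ only on the query $S'$, where the KL divergence is $-\frac12\ln(1-16\Delta^2)\le9\Delta^2$.

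Let $T_Q$ be the number of queries to $Q$. For an algorithm that is correct with probability $1-\delta$ on two models with different best arms, the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives
$$\sum_Q\mathbb E[T_Q]\,\mathrm{KL}_Q\ge\ln\frac1{2.4\delta}.$$
Here the expectation is under the first model, and $\mathrm{KL}_Q$ is the divergence of its feedback on $Q$ from that of the second. Thus $\mathbb E_{\nu_\psi}[T_{S'}]\ge(9\Delta^2)^{-1}\ln\frac1{2.4\delta}$. Summing over the $N-1$ choices of $S'$ completes the proof. ∎

**Proof of Theorem 4.11.** Let $1\le s\le k$ and $a=k-s+1$. Under $\nu_{S,a}$, all sets with $|Q\cap S|<s$ have the same value $v=1-1/(2kH)$.

Consider a reference run of the algorithm in which every query is answered as though its value were $v$. It names at most $T+1$ sets, counting its output. We can couple it with the run on $\nu_{S,a}$ so that they coincide until a set with $|Q\cap S|\ge s$ is named.

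Draw $S$ uniformly and independently of the reference run. Each named set has $|Q\cap S|\ge s$ with probability at most $\binom ks(k/n)^s$. If success requires outputting such a set, it follows that
$$T+1\ge\frac12\binom ks^{-1}\Big(\frac nk\Big)^s.$$

For part 1, take $s=\lfloor k/2\rfloor+1$. Then $a\ge k/2$, so the gap is at least $1/(2k+2)$, and $\binom ks\le2^k$.

For part 2, take the stated $s$. Then $H\le2s/k$, so $1-v\ge1/(4s)>\varepsilon$. Every $\varepsilon$-optimal set thus has $|Q\cap S|\ge s$, and $\binom ks\le k^s$. ∎

**Proof of Corollary 4.12.** Consider $N$ Bernoulli arms, one with mean $\frac12+\Delta$ and the rest with mean $\frac12$. If $\Delta\le\frac14\min\{1,\sqrt{N/T}\}$, every algorithm has expected regret $\Omega(\Delta T)$ for some position of the best arm (Auer et al., 2002, Appendix A). By (9), all these instances arise as Best-of-K laws when $\Delta\le1/(4kH_k)$. Take $\Delta=\frac14\min\{\sqrt{N/T},\,1/(kH_k)\}$. ∎
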